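\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem*{example}{Example}

\begin{document}

\begin{center}
{\LARGE The area between norm plots of extremal samples:\\[3pt]
monotonicity and a limit law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
For a positive sample let $\widehat\gamma_p(t)$ be the $L^p$ norm of the
logarithmic excesses over $e^t$, divided by $\Gamma(p+1)^{1/p}$. For $p=1$
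this is the Hill plot. We prove that for every data set and all $0<p<q$ the
signed area between $\log\widehat\gamma_p$ and $\log\widehat\gamma_q$, from
any threshold up to the sample maximum, is nonnegative. This is a sharp
reverse H\"older inequality, valid on average over thresholds without any
shape assumption. We deduce that the population plot with a power $q>1$
never has a larger integrated Kullback--Leibler error than the population
Hill plot. For iid observations from an arbitrary law on $(0,\infty)$, and
for any two powers, the area over the $k_n$ largest observations has a
nonzero limit in distribution for every intermediate sequence $k_n$ if and
only if the tail is of Pareto type and the distance of the excess law from
the Pareto family is square integrable in $t$. The limit then depends
neither on $k_n$ nor on the slowly varying function.
\end{abstract}

\section{Introduction} \label{sect:intro}

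Consider independent copies $X_1,X_2,\ldots$ of a positive random variable
$X$ with distribution function $F$ and quantile function $Q$. Put
$Y=\log X$, $Y_i=\log X_i$, and write $Y_{1,n}\le\ldots\le Y_{n,n}$ for the
ordered values of $Y_1,\ldots,Y_n$. We say that $F$ is of \emph{Pareto type}
if
\begin{equation} \label{eq:pareto}
1-F(x)=x^{-1/\gamma}L(x)
\end{equation}
with $\gamma>0$ and $L$ slowly varying. This is not assumed unless stated.
A sequence of integers $1\le k_n<n$ is \emph{intermediate} if
$k_n\to\infty$ and $k_n/n\to0$. Let $N_n(t)=\#\{i\le n: Y_i>t\}$, and for
$p>0$ define the \emph{norm plot}
\begin{equation} \label{eq:plot}
\widehat\gamma_p(t)=\left(\frac{1}{\Gamma(p+1)N_n(t)}
\sum_{i=1}^n (Y_i-t)_+^p\right)^{1/p},\qquad t<Y_{n,n}.
\end{equation}

At $t=Y_{n-k,n}$, in the absence of ties, this is an estimator of $\gamma$
based on $k$ excesses. The case $p=1$ is due to Hill \cite{Hill}, and $p=2$
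appears in Dekkers et al.~\cite{DEdH}. General fixed powers were treated by
Gomes and Martins \cite{GM} and Segers \cite{Segers}. Kevei, Oluoch and
Viharos \cite{KOV} proved limit theorems under \eqref{eq:pareto} both for
fixed $p$ and for $p\to\infty$. They also drew the plots for several powers
in one figure, and observed in simulations and on insurance data that large
powers react less to the threshold than the Hill estimator.

Such a figure raises two questions. Is there a relation between the curves
that holds for all distributions, and does it explain the smaller
sensitivity? And what does the position of two curves say about
\eqref{eq:pareto} itself?

Partial answers are classical. If $Y$ has an increasing failure rate, the
population version of \eqref{eq:plot} is nonincreasing in $p$ at every
threshold, and for a decreasing failure rate the order is reversed; see
Barlow et al.~\cite{BMP}, and Berwald \cite{Berwald} and Borell
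\cite{Borell} for related inequalities. Mason \cite{Mason} showed that
consistency of the Hill estimator characterizes \eqref{eq:pareto}, and
Ghosh and Resnick \cite{GR} proved converse results for the mean excess
plot. The ratio of the population curves for $p=1$ and $p=2$ tends to one
exactly when $Y$ is in the Gumbel domain of attraction, see Balkema and de
Haan \cite{BdH}. Geluk \cite{Geluk} gave a further criterion for this
domain in terms of conditional moments. We know of no earlier inequality in
the reverse H\"older direction that compares two arbitrary powers for
arbitrary distributions.

\smallskip

This paper studies, for fixed $0<p<q$, the signed area
\begin{equation} \label{eq:An}
A_n=\int_{Y_{n-k_n,n}}^{Y_{n,n}}
\log\frac{\widehat\gamma_p(t)}{\widehat\gamma_q(t)}\,\dd t .
\end{equation}
In Section \ref{sect:mono} we show that $A_n\ge0$ for every data set,
although the curves may cross. From this inequality we obtain a
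population form of the observation in \cite{KOV}, which requires only
$\E Y_+^q<\infty$. In Section \ref{sect:area} we assume that the population
Hill plot stays in a compact subinterval of $(0,\infty)$. We prove that the
population area is then comparable, up to an additive constant, to the
integrated squared distance of the excess law from the Pareto family. Thus
two moments, of any orders, control the fit of the whole excess
distribution on average. Section \ref{sect:limit} gives a necessary and
sufficient condition, with no prior assumption on $F$, for $A_n$ to have a
nonzero limit law along every intermediate sequence. The longer proofs are
in Section \ref{sect:proofs}.

\section{Monotonicity and sensitivity} \label{sect:mono}

Let $G(t)=\p(Y>t)$ and $t^*=\sup\{t:G(t)>0\}$. For $t<t^*$ let $Z_t$ have
the conditional law of $Y-t$ given $Y>t$, and put
\[
\gamma_p(t)=\left(\frac{\E Z_t^p}{\Gamma(p+1)}\right)^{1/p},\qquad
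A(t_0,t_1)=\int_{t_0}^{t_1}\log\frac{\gamma_p(t)}{\gamma_q(t)}\,\dd t .
\]
For an empirical distribution $\gamma_p=\widehat\gamma_p$. By H\"older's
inequality the integrand is bounded from above by a constant depending only
on $p$ and $q$.

\begin{theorem} \label{thm:mono}
Let $0<p<q$. For any distribution with $t^*<\infty$ and any $t_0<t^*$ we
have $A(t_0,t^*)>0$, that is
\begin{equation} \label{eq:berwald}
\exp\left\{\frac1{t^*-t_0}\int_{t_0}^{t^*}
\log\frac{(\E Z_t^q)^{1/q}}{(\E Z_t^p)^{1/p}}\,\dd t\right\}
<\frac{\Gamma(q+1)^{1/q}}{\Gamma(p+1)^{1/p}} .
\end{equation}
Moreover, there is a constant $c_{p,q}>0$ such that for every data set and
every $1\le k_n<n$
\begin{equation} \label{eq:spacing}
A_n\ge c_{p,q}\,(Y_{n,n}-Y_{n-1,n}).
\end{equation}
\end{theorem}

The constant in \eqref{eq:berwald} cannot be lowered: take an exponential
variable truncated at $t^*$, with $t_0=0$ and $t^*\to\infty$. It is the same
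constant as in the pointwise inequality for increasing failure rates. For a
general distribution the ratio of the two norms at a single threshold can be
arbitrarily large.

We turn to the dependence on the threshold. Let $h(u)=u-1-\log u$. The
Kullback--Leibler divergence of the Pareto law with parameter $\gamma$ from
the one with parameter $\sigma$ equals $h(\gamma/\sigma)$.

\begin{theorem} \label{thm:sens}
Let $q>1$ and $\E Y_+^q<\infty$. For every $t_0<t^*$ and every level
$\gamma>0$
\begin{align}
\int_{t_0}^{t^*}\left(\log\frac{\gamma_q(t)}{\gamma}\right)_+\dd t
&\le\int_{t_0}^{t^*}\left(\log\frac{\gamma_1(t)}{\gamma}\right)_+\dd t,
\label{eq:up}\\
\int_{t_0}^{t^*}\left(\frac{\gamma}{\gamma_q(t)}-1\right)_+\dd t
&\le\int_{t_0}^{t^*}\left(\frac{\gamma}{\gamma_1(t)}-1\right)_+\dd t,
\label{eq:down}\\
\int_{t_0}^{t^*}h\left(\frac{\gamma}{\gamma_q(t)}\right)\dd t
&\le\int_{t_0}^{t^*}h\left(\frac{\gamma}{\gamma_1(t)}\right)\dd t .
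\label{eq:KL}
\end{align}
\end{theorem}

In this sense the curve $\gamma_q$ deviates from any horizontal line no more
than the Hill curve does, both upwards and downwards. Inequality
\eqref{eq:up} also applies to data. The other two are informative only when
$t^*=\infty$, so they concern the bias and not the sampling variance.

\section{The area and the Pareto approximation} \label{sect:area}

In this section we assume that $t^*=\infty$ and that for some $K>1$
\begin{equation} \label{eq:O}
K^{-1}e^{-Ky}\le\frac{G(t+y)}{G(t)}\le Ke^{-y/K},\qquad t,y\ge0 .
\end{equation}
By the inversion formula
\[
\frac{G(t+y)}{G(t)}=\frac{\gamma_1(t)}{\gamma_1(t+y)}
\exp\left\{-\int_t^{t+y}\frac{\dd u}{\gamma_1(u)}\right\},
\]
this means exactly that $\gamma_1$ is bounded away from $0$ and $\infty$ on
$[0,\infty)$. By the Potter bounds \cite[Theorem 1.5.6]{BGT} it follows from
\eqref{eq:pareto}, but it also allows lattice laws and oscillating tails.

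The ratio $X/e^t$ given $X>e^t$ is Pareto exactly when $Z_t$ is exponential.
We measure the departure from this by the weighted Kantorovich distance
\[
d(t)=\inf_{\sigma>0}\int_0^\infty(1+y)
\left|\p(Z_t>y)-e^{-y/\sigma}\right|\dd y ,
\]
which is bounded under \eqref{eq:O}.

\begin{theorem} \label{thm:two}
Assume \eqref{eq:O} and let $0<p<q$. There are $c,C>0$, depending only on
$p,q,K$, such that for all $0\le t_0<t_1$
\begin{equation} \label{eq:two}
c\int_{t_0}^{t_1}d(t)^2\,\dd t-C\le A(t_0,t_1)\le
C\int_{t_0}^{t_1}d(t)^2\,\dd t+C .
\end{equation}
If in addition
\begin{equation} \label{eq:L2}
\int_0^\infty d(t)^2\,\dd t<\infty,
\end{equation}
then as $t\to\infty$, locally uniformly in $y\in\R$,
\begin{equation} \label{eq:local}
\gamma_1(t+y)-\gamma_1(t)\to0,\qquad
\frac{G(t+y)}{G(t)}-e^{-y/\gamma_1(t)}\to0,
\end{equation}
and as $t_0\to\infty$, uniformly in $t_1>t_0$,
\begin{equation} \label{eq:boundary}
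A(t_0,t_1)=\frac{q-p}{2}\left(\gamma_1(t_0)-\gamma_1(t_1)\right)+o(1).
\end{equation}
\end{theorem}

Note that there is no absolute value in $A$. The lower bound in
\eqref{eq:two} shows that cancellation between crossing curves cannot hide a
persistent departure from the Pareto family. This gives converse results for
every pair of powers.

\begin{theorem} \label{thm:conv}
Assume \eqref{eq:O} and let $0<p<q$.
\begin{itemize}
\item[(i)] $A(0,t)/t\to0$ if and only if $d(t)\to0$ along a set of
asymptotic density one. In particular, the latter holds if
$\liminf_{t\to\infty}\gamma_q(t)/\gamma_p(t)\ge1$.
\item[(ii)] $A(0,t)$ has a finite limit if and only if $F$ is of Pareto type
and \eqref{eq:L2} holds.
\item[(iii)] If $\int_0^\infty(\gamma_p(t)-\gamma_q(t))_+\,\dd t<\infty$,
then $F$ is of Pareto type.
\end{itemize}
\end{theorem}

\begin{proof}
A bounded nonnegative function tends to zero in the Ces\`aro sense if and
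only if it tends to zero along a set of density one. So (i) follows from
\eqref{eq:two}.

If $A(0,t)$ converges, then \eqref{eq:L2} holds by \eqref{eq:two}. Under
\eqref{eq:L2}, by \eqref{eq:boundary} and the Cauchy criterion, $A(0,t)$
converges if and only if $\gamma_1(t)$ does. By \eqref{eq:local} this is
equivalent to \eqref{eq:pareto}, which proves (ii).

In (iii) the positive part of $\log(\gamma_p/\gamma_q)$ is integrable. Since
$A(0,t)\ge-C$, so is the negative part, and (ii) applies.
\end{proof}

\section{Limit law for the area} \label{sect:limit}

Let $\xi_1>\xi_2>\ldots$ be the points of a Poisson process on $\R$ with
intensity $e^{-y}\dd y$. Define $\widetilde\gamma_p(t)$, $t<\xi_1$, by
\eqref{eq:plot} with these points in place of the $Y_i$, and put
\[
\cL_{p,q}=\int_{-\infty}^{\xi_1}
\log\frac{\widetilde\gamma_p(t)}{\widetilde\gamma_q(t)}\,\dd t .
\]
We show in Section \ref{sect:pf-limit} that the integral converges
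absolutely a.s. Write $\tau(x)=\log Q(1-1/x)$.

\begin{proposition} \label{prop:sample}
Assume \eqref{eq:O}, let $0<p<q$, and let $(k_n)$ be intermediate. Then
\begin{equation} \label{eq:Op}
A_n=A(\tau(n/k_n),\tau(n))+O_{\p}(1).
\end{equation}
If \eqref{eq:L2} holds, and along a subsequence
$\gamma_1(\tau(n/k_n))\to\sigma_0$ and $\gamma_1(\tau(n))\to\sigma_1$, then
along this subsequence
\begin{equation} \label{eq:sub}
A_n\tod\sigma_1\cL_{p,q}+\frac{q-p}{2}(\sigma_0-\sigma_1).
\end{equation}
\end{proposition}

Inequality \eqref{eq:spacing} allows us to drop \eqref{eq:O} from the
assumptions.

\begin{theorem} \label{thm:main}
Let $F$ be any distribution on $(0,\infty)$, and let $0<p<q$. The following
are equivalent.
\begin{itemize}
\item[(i)] For every intermediate sequence, $A_n$ converges in distribution
to a finite random variable which is not a.s.~zero.
\item[(ii)] $F$ is of Pareto type and \eqref{eq:L2} holds.
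\end{itemize}
In this case $A_n\tod\gamma\,\cL_{p,q}$ for every intermediate sequence.
\end{theorem}

Under (ii) the Hill estimator is consistent, so $A_n$ divided by the Hill
estimator has the distribution-free limit $\cL_{p,q}$. For comparison, the
null limit laws for the tests of the extreme value condition by Dietrich et
al.~\cite{DdHH} and Drees et al.~\cite{DdHL} assume a second order
condition, and $k_n$ has to be small enough for the bias to be negligible.
Here every intermediate sequence is allowed.

\begin{example}
Suppose that for some $c>0$, $\beta\in\R$ and $\theta>1/2$
\[
1-F(x)=c\,x^{-1/\gamma}(\log x)^\beta\left(1+O((\log x)^{-\theta})\right).
\]
This covers the class of Hall \cite{Hall} and all three models simulated in
\cite{KOV}, including the one with a logarithmic factor. Then
$d(t)=O(t^{-1}+t^{-\theta})$, and Theorem \ref{thm:main} applies.

On the other hand, let $G(t)=e^{-t/\gamma}u(t)$ for $t\ge0$ with a
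nonconstant periodic function $u$, as for the St.~Petersburg distribution.
Then $d$ is positive and periodic. By \eqref{eq:two} and \eqref{eq:Op}, for
every pair of powers and every intermediate sequence $A_n/\log k_n$ tends in
probability to a positive constant.
\end{example}

\section{Proofs} \label{sect:proofs}

The basic step is the identity \eqref{eq:sumrule}, which writes the area as
an integral of gaps in a concavity inequality. The use of concavity along a
time change recalls Rolski's treatment of Ross's conjecture \cite{Rolski}.
The idea of reading a square integrability criterion from an identity with
nonnegative terms is familiar from the sum rules of Killip and Simon
\cite{KS}. The truncation in the proof of Theorem \ref{thm:sens} is the
device of Crandall and Tartar \cite{CT}.

Under \eqref{eq:O}, the letters $c$ and $C$ denote positive constants that
depend only on $p,q,K$ and may change from line to line.

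\subsection{Monotonicity} \label{sect:pf-mono}

Put $J_0=G$ and $J_s(t)=\E(Y-t)_+^s/\Gamma(s+1)$ for $s>0$. Then
$\gamma_s^s=J_s/J_0$, and by the beta integral
\begin{equation} \label{eq:semi}
J_{s+u}(t)=\frac1{\Gamma(u)}\int_0^\infty y^{u-1}J_s(t+y)\,\dd y,
\qquad s\ge0,\ u>0 .
\end{equation}
In this subsection either $t^*<\infty$ or \eqref{eq:O} holds, so all $J_s$
are finite. For $s>0$ the function $J_s$ is continuous and decreases
strictly to $0$ on $(-\infty,t^*)$. Let $Z_{s,t}$ have survival function
$J_s(t+\cdot)/J_s(t)$, and put $v_s(t)=\var(\log Z_{s,t})$. The function
\[
w(s)=\min\{s/p,1\}-s/q
\]
is positive on $(0,q)$.

\begin{lemma} \label{lemma:var}
For $t<t^*$
\[
\log\frac{\gamma_p(t)}{\gamma_q(t)}
=\int_0^q w(s)\left(\frac{\pi^2}6-v_s(t)\right)\dd s .
\]
\end{lemma}

\begin{proof}
The function $\Phi(s)=\log(J_s(t)/J_0(t))$ is continuous on $[0,\infty)$,
smooth on $(0,\infty)$, and $\Phi(0)=0$. By \eqref{eq:semi}
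\[
\E Z_{s,t}^u=\Gamma(1+u)\,e^{\Phi(s+u)-\Phi(s)},\qquad s,u>0 .
\]
The right-hand side is smooth at $u=0$, so $\E\log^2Z_{s,t}<\infty$ by
Fatou's lemma. Differentiating the logarithm twice and letting
$u\downarrow0$, we get $\Phi''(s)=v_s(t)-\pi^2/6$. In particular
$\Phi(s)+\pi^2s^2/12$ is convex, so $s\Phi'(s)\to0$ as $s\downarrow0$.
Integration by parts now gives $\int_0^qw\Phi''=\Phi(q)/q-\Phi(p)/p$, which
is the statement.
\end{proof}

For $a,b\ge0$ let
\[
\phi(a,b)=\int_0^a\log^2\left(1+\frac bu\right)\dd u,\qquad
\psi(z)=\phi(z,1).
\]
The function $\psi$ is bounded and increasing, $\psi(0)=0$, and $\psi''<0$.
For $b>0$ we have $\phi(a,b)=b\,\psi(a/b)$. Let $\alpha$ and $\beta$ be
independent exponential variables with means $1/2$ and $1$. With
$z=\alpha/\beta$ consider the random linear function
\[
T(a,b)=a\,\psi'(z)+b\left(\psi(z)-z\psi'(z)\right).
\]
Both coefficients are positive, and the second is bounded. By concavity
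$T\ge\phi$. For $b>0$ equality holds if and only if $a/b=\alpha/\beta$.

Fix $s>0$ and $t_0<t^*$. Put $H=-\log J_s$ and $y_0=H(t_0)$. Let $V$ be the
inverse of $H$ on $[y_0,\infty)$, and let $V(y)=t_0$ for $y<y_0$. Define
\[
a_y=V(y)-V(y-\alpha),\qquad b_y=V(y+\beta)-V(y),
\]
\[
\delta_s(y)=\E\left[T(a_y,b_y)-\phi(a_y,b_y)\right]\ge0 .
\]
We claim that for $t\in(t_0,t^*)$
\begin{equation} \label{eq:v}
v_s(t)=\int_\R\E\left[I\big(V(y-\alpha)<t<V(y)\big)
\log^2\left(1+\frac{b_y}{V(y)-t}\right)\right]\dd y .
\end{equation}
Indeed, two independent copies of $Z_{s,t}$ are given by $V(H(t)+E_i)-t$,
$i=1,2$, where $E_1,E_2$ are independent standard exponentials. The variance
$v_s(t)$ is half the expected squared logarithm of their ratio. The minimum
of $E_1,E_2$ has density $2e^{-2u}=2\p(\alpha>u)$. It is independent of
$|E_1-E_2|$, which has the law of $\beta$. Substituting $y=H(t)+u$ we obtain
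\eqref{eq:v}. The same computation with $V(y)=y$ gives
\begin{equation} \label{eq:pi}
\E\,T(\alpha,\beta)=\E\,\phi(\alpha,\beta)=\var(\log E_1)=\frac{\pi^2}6 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mono}.]
Integrating \eqref{eq:v} in $t$,
\[
\int_{t_0}^{t^*}v_s(t)\,\dd t=\int_\R\E\,\phi(a_y,b_y)\,\dd y .
\]
The total increase of $V$ is $t^*-t_0$. Hence
$\int_\R a_y\,\dd y=\alpha(t^*-t_0)$ and
$\int_\R b_y\,\dd y=\beta(t^*-t_0)$. By the linearity of $T$ and
\eqref{eq:pi},
\[
\int_\R\E\,T(a_y,b_y)\,\dd y=\frac{\pi^2}{6}(t^*-t_0).
\]
Subtract the two equalities and use Lemma \ref{lemma:var}. The order of
integration can be changed because $v_s\ge0$, and we obtain
\begin{equation} \label{eq:sumrule}
A(t_0,t^*)=\int_0^qw(s)\int_\R\delta_s(y)\,\dd y\,\dd s .
\end{equation}
For $y<y_0$ we have $a_y=0$, while $b_y>0$ with positive probability. So
$\delta_s(y)>0$ for these $y$, and $A(t_0,t^*)>0$.

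For \eqref{eq:spacing} take the empirical distribution and
$t_0=Y_{n-k_n,n}$. We may assume that $\ell=Y_{n,n}-Y_{n-1,n}>0$. On
$[t^*-\ell,t^*]$ the function $J_s$ is proportional to $(t^*-t)^s$. Thus,
with $y'=H(t^*-\ell)$,
\[
V(y'+x)=t^*-\ell e^{-x/s},\qquad x\ge0 .
\]
In $\int\delta_s(y)\,\dd y$ keep only the part where $y-\alpha>y'$. By
homogeneity this part equals $\ell\,c(s)$, where $c(s)$ depends only on $s$.
On this set $a_y/\alpha>b_y/\beta$, by the strict concavity of $V$, so
$c(s)>0$. Now \eqref{eq:sumrule} gives \eqref{eq:spacing} with
$c_{p,q}=\int_0^qw(s)c(s)\,\dd s$.
\end{proof}

We also need a local version. Under \eqref{eq:O}, by \eqref{eq:semi}, every
$J_s$ satisfies \eqref{eq:O} with the same $K$. Therefore, for $t_0\ge0$ and
uniformly in $s$,
\begin{equation} \label{eq:V}
cu-C\le V(y+u)-V(y)\le C(1+u),\qquad y\ge y_0,\ u\ge0 .
\end{equation}

\begin{lemma} \label{lemma:loc}
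Assume \eqref{eq:O}, let $0\le t_0<t_1$, and put
$D_s=\int_{H(t_0)}^{H(t_1)}\delta_s(y)\,\dd y$. There is a constant
$C_0=C_0(p,q,K)$ such that
\[
A(t_0,t_1)\ge\int_0^qw(s)D_s\,\dd s-C_0 .
\]
\end{lemma}

\begin{proof}
Let $y_1=H(t_1)$, and integrate \eqref{eq:v} over $(t_0,t_1)$. A value
$y<y_0$ contributes nothing, and $y\in[y_0,y_1]$ contributes
$\E\,\phi(a_y,b_y)$. A value $y>y_1$ contributes only on the event
$\alpha>y-y_1$. Since $\phi(a,b)\le Cb$, by \eqref{eq:V} this contribution
is at most $Ce^{-2(y-y_1)}$. Furthermore,
\[
\int_{y_0}^{y_1}a_y\,\dd y\le\alpha(t_1-t_0),\qquad
\int_{y_0}^{y_1}b_y\,\dd y\le\beta(t_1-t_0)+C\beta(1+\beta).
\]
The coefficient of $b$ in $T$ is bounded, so by \eqref{eq:pi}
\[
\int_{t_0}^{t_1}v_s(t)\,\dd t\le\frac{\pi^2}6(t_1-t_0)-D_s+C .
\]
Lemma \ref{lemma:var} completes the proof.
\end{proof}

\subsection{Sensitivity}

For $q>1$ and a positive function $g$ put
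\[
\cG_q[g](t)=\left(\frac{g(t)}{\Gamma(q-1)}\int_0^\infty y^{q-2}
\exp\left\{-\int_t^{t+y}\frac{\dd u}{g(u)}\right\}\dd y\right)^{1/q}.
\]
The map $\cG_q$ preserves pointwise order and fixes constants. As
$(\log J_1)'=-1/\gamma_1$ a.e., \eqref{eq:semi} shows that
$\gamma_q=\cG_q[\gamma_1]$. If $t^*<\infty$ this holds on $(-\infty,t^*)$
with the convention $\gamma_1=0$ on $[t^*,\infty)$. For a periodic function
let $\langle\cdot\rangle$ denote the mean over a period.

\begin{lemma} \label{lemma:per}
Let $q>1$, and let $g$ be right-continuous, periodic, and bounded away from
$0$ and $\infty$. Then $\langle1/\cG_q[g]\rangle\le\langle1/g\rangle$. If
$g(t)+t$ is nondecreasing, then also
$\langle\log\cG_q[g]\rangle\le\langle\log g\rangle$.
\end{lemma}

\begin{proof}
If $g(t)+t$ is nondecreasing, then
$g(0)g(t)^{-1}\exp\{-\int_0^t\dd u/g(u)\}$, $t\ge0$, is a survival function.
It satisfies \eqref{eq:O} and its Hill curve is $g$. Lemma \ref{lemma:loc}
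with $p=1$ gives $A(0,t)\ge-C_0$ for all $t$, and the second claim follows
from periodicity.

For the first claim let first $\theta=q-1\in(0,1]$. Let $t=W(x)$ be the
inverse of $x=\int_0^t\dd u/g(u)$. Then $W'=g\circ W$, and
$\zeta=(W')^\theta$ is periodic. We have $\cG_q[g](W(x))^q=W'(x)M(x)$,
where, by Jensen's inequality,
\[
M(x)=\int_0^\infty\frac{(W(x+u)-W(x))^\theta}{\Gamma(q)}\,e^{-u}\,\dd u
\ge\int_0^\infty k(y)\zeta(x+y)\,\dd y,
\]
with $k(y)=\Gamma(q)^{-1}\int_y^\infty u^{\theta-1}e^{-u}\,\dd u$. This is a
completely monotone probability density, hence a mixture of exponential
densities. The function $M_b(x)=\int_0^\infty be^{-by}\zeta(x+y)\,\dd y$
satisfies $\zeta/M_b=1-b^{-1}(\log M_b)'$, so
$\langle\zeta/M_b\rangle=1$. By the convexity of $u\mapsto1/u$ we get
$\langle\zeta/M\rangle\le1$. Integrating over one period,
\[
\int\frac{\dd t}{\cG_q[g](t)}=\int\left(\frac{\zeta(x)}{M(x)}\right)^{1/q}
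\dd x\le\int\dd x=\int\frac{\dd t}{g(t)} .
\]

For $q>2$ put
$g_1(t)=\int_0^\infty\exp\{-\int_t^{t+y}\dd u/g(u)\}\,\dd y$. Then
$(\log g_1)'=1/g-1/g_1$, so $\langle1/g_1\rangle=\langle1/g\rangle$.
Integration by parts gives $\cG_q[g]^q=g\,\cG_{q-1}[g_1]^{q-1}$. The claim
follows by H\"older's inequality and induction on $\lceil q\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sens}.]
For $t_1>t_0$ define on $[t_0,\infty)$
\[
g(t)=\max\big\{\gamma,\ \min\{\gamma_1(t),\gamma+t_1-t\}\big\},
\]
and let $\bar g$ be the periodic extension of $g$ from $[t_0,t_1)$. The
function $\gamma_1(t)+t$ is nondecreasing and $g(t_1-)=\gamma\le g(t_0)$, so
$\bar g(t)+t$ is nondecreasing. Also $\bar g\ge g\ge\gamma$. By Lemma
\ref{lemma:per}
\[
\int_{t_0}^{t_1}\log\frac{\cG_q[g]}\gamma\,\dd t\le
\int_{t_0}^{t_1}\log\frac{\cG_q[\bar g]}\gamma\,\dd t\le
\int_{t_0}^{t_1}\log\frac g\gamma\,\dd t\le
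\int_{t_0}^{t^*}\left(\log\frac{\gamma_1}\gamma\right)_+\dd t .
\]
As $t_1\to\infty$ the first integrand is nonnegative, and $\cG_q[g]$
increases to $\cG_q[\max\{\gamma,\gamma_1\}]$, which is at least
$\max\{\gamma,\gamma_q\}$ on $[t_0,t^*)$. This proves \eqref{eq:up}.

If $t^*<\infty$, then $\gamma_1(t)\le t^*-t$ and the right-hand side of
\eqref{eq:down} is infinite. Otherwise take $g=\min\{\gamma,\gamma_1\}$ on
$[t_0,t_1)$ and $g=\gamma$ on $[t_1,\infty)$. Now $\bar g\le g\le\gamma$,
and the first claim of Lemma \ref{lemma:per} gives
\[
\int_{t_0}^{t_1}\left(\frac\gamma{\cG_q[g]}-1\right)\dd t\le
\int_{t_0}^{t_1}\left(\frac\gamma{\gamma_1}-1\right)_+\dd t .
\]
As $t_1\to\infty$, $\cG_q[g]$ decreases to a limit which is at most
$\min\{\gamma,\gamma_q\}$. This proves \eqref{eq:down}. Finally,
\[
h\left(\frac\gamma u\right)=
\int_\gamma^\infty\left(\log\frac u\sigma\right)_+
\frac{\gamma\,\dd\sigma}{\sigma^2}
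+\int_0^\gamma\left(\frac\sigma u-1\right)_+\frac{\dd\sigma}\sigma ,
\]
so \eqref{eq:KL} follows from \eqref{eq:up} and \eqref{eq:down} applied at
the levels $\sigma$.
\end{proof}

\subsection{The area and the Pareto approximation}

Assume \eqref{eq:O}. Put $m=J_2/J_1$, $\lambda=1/m$, and
$R_s=\lambda^{s-2}J_s/J_2$. For fixed $s\ge0$ these functions are bounded
away from $0$ and $\infty$ on $[0,\infty)$. The function $m$ is Lipschitz,
with right derivative
\[
\chi=\frac{J_0J_2}{J_1^2}-1=R_0-1=\frac{\gamma_2^2}{\gamma_1^2}-1
=\frac m{\gamma_1}-1 .
\]
For fixed $0\le t_0<t_1$ write
\[
\cE=\int_{t_0}^{t_1}\chi(t)^2\,\dd t,\qquad
\omega(u)^2=\int_{t_0}^{t_1}(\lambda(t+u)-\lambda(t))^2\,\dd t .
\]
By the Cauchy--Schwarz inequality
\begin{equation} \label{eq:om1}
\omega(u)^2\le Cu^2\int_{t_0}^{t_1+u}\chi(t)^2\,\dd t\le Cu^2(\cE+u).
\end{equation}

First we compare $\chi$ with $d$. Since $(\log J_2)'=-\lambda$,
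\begin{equation} \label{eq:Grepr}
\frac{G(t+y)}{G(t)}=
\frac{\lambda(t+y)^2(1+\chi(t+y))}{\lambda(t)^2(1+\chi(t))}
\exp\left\{-\int_t^{t+y}\lambda(u)\,\dd u\right\}.
\end{equation}
This differs from $e^{-\lambda(t)y}$ by at most
$Ce^{-cy}(|\chi(t)|+|\chi(t+y)|+\int_t^{t+y}|\chi|)$. On the other hand, the
integral in the definition of $d(t)$ bounds both $|\gamma_1(t)-\sigma|$ and
$|\gamma_2(t)^2-\sigma^2|$. Therefore
\begin{equation} \label{eq:chi-d}
c\,|\chi(t)|\le d(t)\le C|\chi(t)|+C\int_0^\infty e^{-cy}|\chi(t+y)|\,\dd y .
\end{equation}
In particular, $c\,\cE\le\int_{t_0}^{t_1}d(t)^2\,\dd t\le C(\cE+1)$.

The next lemma shows that the area controls the increments of $\lambda$.
The lemma after it lets us pass from the increments to the derivative.

\begin{lemma} \label{lemma:weak}
Let $B=A(t_0,t_1)+C_0+1$. Then $B\ge1$, and $\omega(u)^2\le C(1+u)^3B$ for
all $u\ge0$.
\end{lemma}

\begin{proof}
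Let $s_0=\min\{p,1/2\}$. By Lemma \ref{lemma:loc} we have $B\ge1$, and there
is an $s\in[s_0/2,s_0]$ with $D_s\le CB$. We use the notation of Section
\ref{sect:pf-mono} with this $s$. Note that for a bounded integrand, moving
an endpoint of the interval of integration by $u$ costs at most $Cu$.

By \eqref{eq:V} there is a constant $M$ such that $V$ increases by at least
$1$ on every subinterval of $[y_0,\infty)$ of length $M/2$. Let
$y\ge y_0+2M$. If $\alpha,\beta\in[M,2M]$, then $a_y,b_y\in[1,C]$. Since
$\psi''<0$, Taylor's formula gives
\[
T(a_y,b_y)-\phi(a_y,b_y)\ge c\,(a_y/\alpha-b_y/\beta)^2 .
\]
For iid variables $U,U'$ and bounded functions $f_1,f_2$ we have
$\E(f_1(U)-f_2(U))^2\le2\,\E(f_1(U)-f_2(U'))^2$. Taking $U$ uniform on
$[M,2M]$, we obtain
\begin{equation} \label{eq:second}
\int_M^{2M}\big(V(y+u)-2V(y)+V(y-u)\big)^2\,\dd u\le C\delta_s(y).
\end{equation}

Let $\kappa$ be a smooth even probability density which is positive exactly
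on $M<|u|<2M$, and put $\bar V(y)=\int\kappa(u)V(y+u)\,\dd u$. Then
$c\le\bar V'\le C$. The functions $\bar V-V$ and $\bar V''$ are the
integrals over $[M,2M]$ of the second difference in \eqref{eq:second}
against $\kappa$ and $\kappa''$. So they are bounded, and
\[
(\bar V(y)-V(y))^2+\bar V''(y)^2\le C\delta_s(y).
\]
Let $\bar H$ be the inverse of $\bar V$, and $r=H-\bar H$. We consider them
on $[t_0',\infty)$, where $t_0'$ is the larger of $V(y_0+2M)$ and
$\bar V(y_0+2M)$. Thus $t_0'\le t_0+C$, and we may assume $t_0'<t_1$. We
have
\[
|r(V(y))|=|\bar H(\bar V(y))-\bar H(V(y))|\le C|\bar V(y)-V(y)| .
\]
Over any interval, $\int(V-\bar V)^2\,\dd V$ and
$\int(V-\bar V)^2\,\dd\bar V$ differ by an increment of $(V-\bar V)^3/3$,
which is bounded. Also $\bar H''\circ\bar V=-\bar V''/(\bar V')^3$. It
follows that $r$ and $\bar H''$ are bounded, and
\begin{equation} \label{eq:rH}
\int_{t_0'}^{t_1}\left(r(t)^2+\bar H''(t)^2\right)\dd t\le CB .
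\end{equation}

Since $c\le\bar H'\le C$, for $t\ge t_0'$ and $y\ge0$
\[
\left|e^{\bar H(t)}J_s(t+y)-e^{-\bar H'(t)y}\right|\le
Ce^{-cy}\left(|r(t+y)|+\int_t^{t+y}|\bar H''(u)|\,\dd u\right).
\]
Apply \eqref{eq:semi} with $u=j-s$, $j=1,2$. As $s\le1/2$, we obtain
\[
\left|e^{\bar H(t)}J_j(t)-\bar H'(t)^{s-j}\right|\le
C\int_0^\infty y^{-1/2}e^{-cy}\left(|r|+|\bar H''|\right)(t+y)\,\dd y .
\]
Both terms on the left lie in $[c,C]$, so the same bound holds for
$|\lambda(t)-\bar H'(t)|$. By the Cauchy--Schwarz inequality and
\eqref{eq:rH},
\[
\int_{t_0'}^{t_1}(\lambda(t)-\bar H'(t))^2\,\dd t\le
C\int_0^\infty y^{-1/2}e^{-cy}(B+y)\,\dd y\le CB .
\]
Again by \eqref{eq:rH},
$\int_{t_0'}^{t_1}(\bar H'(t+u)-\bar H'(t))^2\,\dd t\le Cu^2(B+u)$. The
triangle inequality completes the proof.
\end{proof}

\begin{lemma} \label{lemma:exp}
Let $s\in\{p,q\}$. There are a function $\Theta_s$ with $|\Theta_s|\le C$,
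and a measure $\mu$ on $(0,\infty)$ depending only on $p,q,K$, with
$\int u^j\mu(\dd u)<\infty$ for all $j\ge1$, such that for all
$0\le t_0<t_1$
\begin{equation} \label{eq:exp}
\left|\int_{t_0}^{t_1}\log R_s(t)\,\dd t-\Theta_s(t_1)+\Theta_s(t_0)\right|
\le\left(\int\omega\,\dd\mu\right)^2+\int\omega^2\,\dd\mu .
\end{equation}
If $\chi(t)\to0$, then $\Theta_s(t)-\frac12(s-1)(s-2)\,m(t)$ converges as
$t\to\infty$.
\end{lemma}

\begin{proof}
Put
\[
\eta(t,y)=\int_0^y(\lambda(t+u)-\lambda(t))\,\dd u,\qquad
\rho(t,y)=\frac{J_2(t+y)}{J_2(t)}-e^{-\lambda(t)y}.
\]
Then $\rho=e^{-\lambda(t)y}(e^{-\eta}-1)$, and since $\lambda\ge c$,
\begin{equation} \label{eq:rho}
|\rho|\le e^{-cy}|\eta|,\qquad
|\rho+e^{-\lambda(t)y}\eta|\le e^{-cy}\eta^2 .
\end{equation}
We have $J_2''=J_0$ a.e. As $y\downarrow0$, $\rho=O(y^2)$ and
$\partial_y\rho=O(y)$. So \eqref{eq:semi} and two integrations by parts
give, with $c_s=(s-1)(s-2)/\Gamma(s)$,
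\begin{equation} \label{eq:Rs}
R_s(t)-1=\frac{\lambda(t)^{s-2}}{\Gamma(s)}\int_0^\infty
y^{s-1}\partial_y^2\rho\,\dd y
=c_s\lambda(t)^{s-2}\int_0^\infty y^{s-3}\rho\,\dd y .
\end{equation}
Let $\mu$ have density $C\int_u^\infty y^{s-3}e^{-cy}\,\dd y$, with $C$ large
and $c$ small enough. Its moments of order at least one are finite because
$s>0$.

We have $|\log R_s-(R_s-1)|\le C(R_s-1)^2$. By \eqref{eq:rho},
\eqref{eq:Rs} and Minkowski's inequality, the integral of this error over
$(t_0,t_1)$ is bounded by the first term on the right of \eqref{eq:exp}.

Next replace $\rho$ in \eqref{eq:Rs} by $-e^{-\lambda(t)y}\eta$. Since
$\int_{t_0}^{t_1}\eta^2\,\dd t\le y\int_0^y\omega(u)^2\,\dd u$, the
integrated error is at most $\frac12\int\omega^2\,\dd\mu$.

Finally, let $l_0=\inf_{t\ge0}\lambda(t)$ and
$P_y(l)=\int_{l_0}^lx^{s-2}e^{-xy}\,\dd x$. On the range of $\lambda$ both
$|P_y|$ and $|P_y''|$ are at most $Ce^{-cy}$. Hence the expression
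$\lambda(t)^{s-2}e^{-\lambda(t)y}(\lambda(t+u)-\lambda(t))$ differs from
$P_y(\lambda(t+u))-P_y(\lambda(t))$ by at most
$Ce^{-cy}(\lambda(t+u)-\lambda(t))^2$. This replacement again costs at most
$\frac12\int\omega^2\,\dd\mu$. The remaining integral in $t$ telescopes, and
we obtain \eqref{eq:exp} with
\[
\Theta_s(t)=-c_s\int_0^\infty y^{s-3}\int_0^y\int_t^{t+u}
P_y(\lambda(x))\,\dd x\,\dd u\,\dd y .
\]
The inner double integral is at most $Cy^2e^{-cy}$, so $\Theta_s$ is
bounded. If $\chi\to0$, then by dominated convergence
\[
\begin{split}
\Theta_s(t)&=-\frac{c_s}2\int_0^\infty y^{s-1}P_y(\lambda(t))\,\dd y+o(1)\\
&=\frac{(s-1)(s-2)}2\left(m(t)-\frac1{l_0}\right)+o(1).
\end{split}
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}.]
We have $\gamma_s^s=m^sR_s/R_0$ and $-\log R_0=h(1+\chi)-\chi$. Therefore
\begin{equation} \label{eq:Adec}
\begin{split}
A(t_0,t_1)&=\left(\frac1p-\frac1q\right)
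\left(\int_{t_0}^{t_1}h(1+\chi)\,\dd t-m(t_1)+m(t_0)\right)\\
&\quad+\frac1p\int_{t_0}^{t_1}\log R_p\,\dd t
-\frac1q\int_{t_0}^{t_1}\log R_q\,\dd t ,
\end{split}
\end{equation}
where $c\chi^2\le h(1+\chi)\le C\chi^2$. By \eqref{eq:om1} the right-hand
side of \eqref{eq:exp} is at most $C(\cE+1)$. So $A(t_0,t_1)\le C(\cE+1)$.

For the lower bound fix $\varepsilon\in(0,1)$. In \eqref{eq:exp} use
\eqref{eq:om1} for $u\le\varepsilon$ and Lemma \ref{lemma:weak} for
$u>\varepsilon$. The right-hand side is then at most
$\vartheta(\varepsilon)(\cE+1)+C_\varepsilon B$, where
$\vartheta(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Thus
\eqref{eq:Adec} gives
\[
c\,\cE\le A(t_0,t_1)+C+C\vartheta(\varepsilon)\cE+CC_\varepsilon B .
\]
Choosing $\varepsilon$ small we obtain $\cE\le CB$. Together with
\eqref{eq:chi-d} this proves \eqref{eq:two}.

Now assume \eqref{eq:L2}, so that $\chi$ is square integrable. The functions
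$J_0$ and $J_2$ are nonincreasing and $\log J_1$ is Lipschitz. Hence
$\chi(t+y)\le\chi(t)+Cy$ for $0\le y\le1$. So if $|\chi(t)|\ge\varepsilon$
with $t\ge1$, then $|\chi|\ge\varepsilon/2$ on an interval of length
$c\varepsilon$ with endpoint $t$. Consequently $\chi(t)\to0$. This gives
$m(t)-\gamma_1(t)\to0$, and \eqref{eq:local} follows from $m'=\chi$ and
\eqref{eq:Grepr}.

By \eqref{eq:om1} the right-hand side of \eqref{eq:exp} is at most
$C\int_{t_0}^\infty\chi^2$, and the same is true of the first integral in
\eqref{eq:Adec}. By Lemma \ref{lemma:exp}, up to an error tending to zero
uniformly in $t_1$, the area equals $m(t_1)-m(t_0)$ multiplied by
\[
-\frac1p+\frac1q+\frac{(p-1)(p-2)}{2p}-\frac{(q-1)(q-2)}{2q}=\frac{p-q}2 .
\]
This is \eqref{eq:boundary}.
\end{proof}

\subsection{Limit law} \label{sect:pf-limit}

We may assume that $Y_i=W(E_i)$, where $W(x)=\tau(e^x)$ and
$E_1,E_2,\ldots$ are iid standard exponentials. Recall that
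$E_{n,n}=\log n+O_\p(1)$ and $E_{n-k_n,n}=\log(n/k_n)+O_\p(1)$. The function
$W$ is the generalized inverse of $-\log G$. Hence \eqref{eq:O} holds for
some $K$ if and only if there are $c,C>0$ such that
\begin{equation} \label{eq:W}
cu-C\le W(x+u)-W(x)\le C(1+u)\quad\text{for $u\ge0$ and all large $x$.}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sample}.]
Write $\tau_n=\tau(n)$ and $f=\log(\gamma_p/\gamma_q)$, which is bounded on
$[0,\infty)$. Let $f_n=\log(\widehat\gamma_p/\widehat\gamma_q)$ on
$(-\infty,Y_{n,n})$ and $f_n=0$ elsewhere. Put
$\Delta_n(t)=f_n(t)-f(t)I(t\le\tau_n)$. We first show that
\begin{equation} \label{eq:Delta}
\E|\Delta_n(t)|\le Ce^{-c|t-\tau_n|},\qquad t\ge0,
\end{equation}
for large $n$. By \eqref{eq:O}, $c\le nG(\tau_n)\le1$. The comparison of
$\ell^p$ and $\ell^q$ norms in dimension $N_n(t)$ gives
$|f_n(t)|\le C\log(1+N_n(t))$. So $\E|f_n(t)|\le CnG(t)$, which proves
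\eqref{eq:Delta} for $t>\tau_n$.

Let $t\le\tau_n$, and let $\widehat J_s$ be the empirical version of $J_s$.
For $s\in\{0,p,q\}$
\[
\E\left(\frac{\widehat J_s(t)}{J_s(t)}-1\right)^2\le
\frac{CJ_{2s}(t)}{nJ_s(t)^2}\le\frac C{nG(t)} .
\]
If all three relative errors are at most $1/2$ in absolute value, then
$|\Delta_n(t)|$ is at most a constant times the sum of their absolute
values. The complementary event has probability at most $C/(nG(t))$, and on
it we use $|\Delta_n(t)|\le C\log(e+N_n(t))$. By the Cauchy--Schwarz and
Jensen inequalities
\[
\E|\Delta_n(t)|\le C(nG(t))^{-1/2}\log(e+nG(t)),
\]
and \eqref{eq:Delta} follows from \eqref{eq:O}. The same argument applies to
the Poisson process, with $e^{-t}$ in place of $nG(t)$ and with $f=0$. It
shows that the integral defining $\cL_{p,q}$ converges absolutely a.s.

By \eqref{eq:W}, $Y_{n-k_n,n}=\tau(n/k_n)+O_\p(1)$ and
$\tau_n-\tau(n/k_n)\to\infty$. Therefore, with probability tending to one,
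$0\le Y_{n-k_n,n}\le\tau_n$ and
\begin{equation} \label{eq:split}
A_n=A(Y_{n-k_n,n},\tau_n)+\int_{Y_{n-k_n,n}}^\infty\Delta_n(t)\,\dd t .
\end{equation}
Since $f$ is bounded, \eqref{eq:Op} follows from \eqref{eq:Delta}.

Now assume \eqref{eq:L2}, and pass to the given subsequence. By
\eqref{eq:local} and \eqref{eq:boundary} the first term in \eqref{eq:split}
tends in probability to $(q-p)(\sigma_0-\sigma_1)/2$. By \eqref{eq:local},
\eqref{eq:O} and dominated convergence, $f(t)\to0$. From \eqref{eq:local} we
also get $G(t-)/G(t)\to1$, and then
\[
nG(\tau_n+\sigma_1y)\to e^{-y},\qquad y\in\R .
\]
Fix $M>0$. The number and the positions of the points
$(Y_i-\tau_n)/\sigma_1$ in $(-M,\infty)$ converge jointly in distribution to
those of the $\xi_i$. For a fixed number of points the area over
$(-M,\infty)$ is a continuous function of their positions, by bounded
convergence. Hence
\[
\int_{\tau_n-\sigma_1M}^\infty\Delta_n(t)\,\dd t\tod
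\sigma_1\int_{-M}^\infty I(t<\xi_1)
\log\frac{\widetilde\gamma_p(t)}{\widetilde\gamma_q(t)}\,\dd t .
\]
By \eqref{eq:Delta},
$\E\int_0^{\tau_n-\sigma_1M}|\Delta_n(t)|\,\dd t\le Ce^{-cM}$. Letting
$M\to\infty$, we see that the second term in \eqref{eq:split} converges in
distribution to $\sigma_1\cL_{p,q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}.]
Assume (ii). Then \eqref{eq:O} holds and $\gamma_1(t)\to\gamma$, so
$A_n\tod\gamma\cL_{p,q}$ by \eqref{eq:sub}. The spacing
$Y_{n,n}-Y_{n-1,n}$ converges in distribution to an exponential variable.
By \eqref{eq:spacing} the limit of $A_n$ is not a.s.~zero.

Assume (i). We first derive \eqref{eq:W}. With probability at least
$e^{-3}$ we have $E_{n-1,n}\le\log n$ and $E_{n,n}\ge\log n+2$. The sequence
$A_n$ is tight, so \eqref{eq:spacing} implies that
$W(\log n+2)-W(\log n)$ is bounded. This gives the upper bound in
\eqref{eq:W}.

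If the lower bound fails, then
$\liminf_{x\to\infty}(W(x+u)-W(x))=0$ for every $u>0$. So there are
increasing integers $n_j\ge e^{2j}$ such that
\[
W(\log n_j+j)-W(\log n_j-j)\to0 .
\]
Put $k_n=j$ for $n_j\le n<n_{j+1}$. This sequence is intermediate, and along
$n=n_j$
\[
0\le A_n\le C(Y_{n,n}-Y_{n-k_n,n})\stackrel{\p}{\longrightarrow}0,
\]
which contradicts (i). Thus \eqref{eq:O} holds.

If \eqref{eq:L2} fails, let $n/k_n\to\infty$ so slowly that
$\int_{\tau(n/k_n)}^{\tau(n)}d(t)^2\,\dd t\to\infty$. Then $A_n\to\infty$ in
probability by \eqref{eq:two} and \eqref{eq:Op}, again a contradiction. Thus
\eqref{eq:L2} holds.

Finally, suppose that $\gamma_1(t)$ has two different limit points
$\sigma,\sigma'$ as $t\to\infty$. By \eqref{eq:local} and \eqref{eq:W} both
are limit points of the sequence $\gamma_1(\tau(n))$. Choose integers
$l_j\to\infty$ such that $\gamma_1(\tau(l_j))$ tends to $\sigma$ for even
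$j$ and to $\sigma'$ for odd $j$. Choose increasing integers $n_j\ge l_j^2$
with $\gamma_1(\tau(n_j))\to\sigma$. Put
$k_{n_j}=\lfloor n_j/l_j\rfloor$, and $k_n=\lfloor\sqrt n\rfloor$ for all
other $n$. By \eqref{eq:sub}, $A_n$ has the two subsequential limits
$\sigma\cL_{p,q}$ and $\sigma\cL_{p,q}+(q-p)(\sigma'-\sigma)/2$. Their laws
differ, contrary to (i). Therefore $\gamma_1(t)$ converges to some
$\gamma\in(0,\infty)$, and \eqref{eq:pareto} follows from \eqref{eq:local}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BdH} A.~A. Balkema and L.~de Haan. Residual life time at great age.
\emph{Ann. Probab.}, 2:792--804, 1974.

\bibitem{BMP} R.~E. Barlow, A.~W. Marshall, and F.~Proschan. Properties of
probability distributions with monotone hazard rate. \emph{Ann. Math.
Statist.}, 34:375--389, 1963.

\bibitem{Berwald} L.~Berwald. Verallgemeinerung eines Mittelwertsatzes von
J.~Favard f\"ur positive konkave Funktionen. \emph{Acta Math.}, 79:17--37,
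1947.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular
Variation}. Cambridge University Press, 1987.

\bibitem{Borell} C.~Borell. Complements of Lyapunov's inequality.
\emph{Math. Ann.}, 205:323--331, 1973.

\bibitem{CT} M.~G. Crandall and L.~Tartar. Some relations between
nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.},
78:385--390, 1980.

\bibitem{DEdH} A.~L.~M. Dekkers, J.~H.~J. Einmahl, and L.~de Haan. A moment
estimator for the index of an extreme-value distribution. \emph{Ann.
Statist.}, 17:1833--1855, 1989.

\bibitem{DdHH} D.~Dietrich, L.~de Haan, and J.~H\"usler. Testing extreme
value conditions. \emph{Extremes}, 5:71--85, 2002.

\bibitem{DdHL} H.~Drees, L.~de Haan, and D.~Li. Approximations to the tail
empirical distribution function with application to testing extreme value
conditions. \emph{J. Statist. Plann. Inference}, 136:3498--3538, 2006.

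\bibitem{Geluk} J.~L. Geluk. On the domain of attraction of
$\exp(-\exp(-x))$. \emph{Statist. Probab. Lett.}, 31:91--95, 1996.

\bibitem{GR} S.~Ghosh and S.~I. Resnick. When does the mean excess plot look
linear? arXiv:1011.6447, 2010.

\bibitem{GM} M.~I. Gomes and M.~J. Martins. Generalizations of the Hill
estimator -- asymptotic versus finite sample behaviour. \emph{J. Statist.
Plann. Inference}, 93:161--180, 2001.

\bibitem{Hall} P.~Hall. On some simple estimates of an exponent of regular
variation. \emph{J. Roy. Statist. Soc. Ser. B}, 44:37--42, 1982.

\bibitem{Hill} B.~M. Hill. A simple general approach to inference about the
tail of a distribution. \emph{Ann. Statist.}, 3:1163--1174, 1975.

\bibitem{KOV} P.~Kevei, L.~Oluoch, and L.~Viharos. Limit laws for the norms
of extremal samples. arXiv:2004.12736, 2020.

\bibitem{KS} R.~Killip and B.~Simon. Sum rules for Jacobi matrices and their
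applications to spectral theory. \emph{Ann. of Math.}, 158:253--321, 2003.

\bibitem{Mason} D.~M. Mason. Laws of large numbers for sums of extreme
values. \emph{Ann. Probab.}, 10:754--764, 1982.

\bibitem{Rolski} T.~Rolski. Queues with non-stationary input stream: Ross's
conjecture. \emph{Adv. in Appl. Probab.}, 13:603--618, 1981.

\bibitem{Segers} J.~Segers. Residual estimators. \emph{J. Statist. Plann.
Inference}, 98:15--27, 2001.

\end{thebibliography}

\end{document}
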